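\documentclass[10pt, twocolumn, conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\prob}[1]{\mathbb{P}[#1]}
\newcommand{\AG}{\mathrm{AG}}

\begin{document}

\title{Tight Budgets in Information Source Finding with Querying:
A Short Proof and a Correction of the Adaptivity Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the problem of locating the source of a diffusion on a
$d$-regular tree, with probability $1-\delta$, from one snapshot and a
budget of noisy identity and direction queries. Choi and Yi (2018) bound
the \emph{adaptivity gap}, the ratio of the optimal non-adaptive and
adaptive budgets, between $\delta^{-1/2}$ and $\delta^{-1}$ up to
logarithmic factors. We give a short proof of their theorem as it is
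quantified, and our constant in the upper bound does not depend on
$\delta$. The lower bound cannot be proved with such a constant, because
it is then false. In its place we determine both budgets and the gap up
to constant factors. In particular, the gap is
$(1/\delta)^{(\log(d-1)+o(1))/\log\log(1/\delta)}$. The only
probabilistic tools we quote are P\'olya's urn theorem and Hoeffding's
inequality.
\end{abstract}

\section{Introduction}

A rumor, a disease or a computer virus is usually noticed only after it
has reached much of a network, and its origin must then be inferred from
the set of infected nodes. For regular trees, Shah and Zaman
\cite{SZ11,SZ16} identified the maximum likelihood estimator (MLE),
called the rumor center, and showed that its limiting success
probability is below $0.31$.

Higher confidence requires either a set of guesses
\cite{BDL,KL,ABFKLT} or more data. Choi et al.\ \cite{Choi17} obtain
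more data by questioning nodes, who may lie. Choi and Yi \cite{CY}
compare \emph{non-adaptive} ({\bf NA}) schemes, which question a ball
around the rumor center, with \emph{adaptive} ({\bf AD}) schemes, which
walk from the center according to the answers. Write $L=\log(1/\delta)$.
Their main result \cite[Thm.~5]{CY} says that, for a given
$0<\delta<1$, there are a repetition count $r$ and constants
$U_i=U_i(r,p,q)$ such that the ratio of the two optimal budgets obeys
\begin{equation}\label{eq:CY}
\frac{U_1(1/\delta)^{1/2}}{L^{\alpha}}\le \AG(\delta)\le
\frac{U_2(1/\delta)}{L^{\alpha/2}}.
\end{equation}
Here $p$ and $q$ are the probabilities of truthful answers, $\alpha=2$
for $p<1$, and $\alpha=1$ for $p=1$.

This statement has two readings. As quantified, it lets $r$, and hence
$U_1$ and $U_2$, depend on $\delta$. As a statement about growth when
$\delta\to0$, which is how \cite{CY} uses it, it needs constants that do
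not depend on $\delta$.

Our contributions are as follows. First, we prove \eqref{eq:CY} in the
first reading, and its right-hand inequality in both. This takes one
tail estimate and a union bound over majority votes. It needs none of
the entropy estimates, Fano arguments or two-stage filters of \cite{CY}.
Second, we show that \emph{the left-hand inequality is false in the
second reading}, so no proof of that version exists. Finally, we replace
\eqref{eq:CY} by bounds that match up to constant factors, for all
$d\ge3$, $p>1/2$ and $q>1/d$.

We close the introduction by separating our argument from earlier work.
Nested P\'olya urns are a standard tool here \cite{SZ16,BDL}, and the
product of Beta variables that we rederive is Lemma~3 of Khim and Loh
\cite{KL}. Their Corollary~2 gives a confidence ball with
$\delta^{-o(1)}$ nodes, which already conflicts with the polynomial
lower bound when $p=1$. The limit law of the distance from the root to
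the center was studied for recursive trees in \cite{Moon}, for
increasing trees in \cite{DW}, and for the present model in \cite{MU}.
Uniformity of the infection order given the snapshot comes from
\cite{SZ11,CX}, and the symmetry of the first two nodes is folklore. Our
voting rules simplify those of \cite{Choi17,CY}, and letting a walk
repair its own mistakes is an idea of Feige et al.\ \cite{FRPU}. We have
not seen the matching budgets or the re-rooting bound of
Lemma~\ref{lem:reroot} elsewhere. The extended version \cite{Choi20} of
\cite{CY} retains the original budget bounds.

\section{Model Preliminaries}

\subsection{Diffusion Model and MLE}

Let $G$ be the infinite $d$-regular tree, where $d\ge3$ is fixed. An
infection starts at the source $v_1$ and crosses edges after independent
unit exponential delays. Thus each new node is uniform among the
$(d-2)t+2$ uninfected neighbors of the $t$ nodes already infected. The
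querier sees the tree $G_N$ formed by the first $N$ infected nodes. The
\emph{parent} of $v\ne v_1$ is its neighbor in the direction of $v_1$.

Call an ordering of a finite tree \emph{admissible} if every initial
segment is connected. Under the uniform prior on the source,
\begin{equation}\label{eq:uniform}
\begin{gathered}
\text{given $G_N$, the infection order is uniform}\\
\text{among the admissible orderings of $G_N$.}
\end{gathered}
\end{equation}
Formally, the uniform prior means that the querier receives $G_N$ with
randomly permuted labels. Every history in $G$ starting at $v_1$ has
probability $\prod_{t=1}^{N-1}((d-2)t+2)^{-1}$. A labeled tree has
$d\prod_v (d-1)!/(d-\deg v)!$ embeddings in $G$ that send a specified
node to $v_1$, whichever node is specified. These two facts give
\eqref{eq:uniform}.

The MLE, or \emph{rumor center} (RC), therefore maximizes the number
$R(v)$ of admissible orderings that start at $v$. Ties are broken using
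the labels. The number $R(v)$ is $N!$ divided by the product of all
subtree sizes when $G_N$ is rooted at $v$ \cite{SZ11}. If $u$ is a
neighbor of $v$ with $n$ nodes on its side of the edge, then
$R(u)/R(v)=n/(N-n)$. Hence
\begin{equation}\label{eq:centroid}
\text{each component of $G_N-\mathrm{RC}$ has size at most $N/2$.}
\end{equation}
We write $D$ for the distance from the RC to $v_1$.

\subsection{Querying Model and Algorithm Classes}

One unit of budget buys one query. The respondent says whether it is the
source, and is truthful with probability $p>1/2$. After a ``no'' it also
names a neighbor. A node other than the source names its parent with
probability $q>1/d$, and each other neighbor with probability
$(1-q)/(d-1)$. It will not matter which neighbor a lying source names.
Answers are independent given the diffusion. A \emph{round} consists of
$r$ queries to one node. For integers $K\ge r\ge1$, the classes of
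\cite{CY} are the following.

\begin{definition}[Class $\mathcal{NA}(r,K)$]
The querier spends one round on each of the $\lfloor K/r\rfloor$
infected nodes nearest to the RC.
\end{definition}

\begin{definition}[Class $\mathcal{AD}(r,K)$]\label{def:ad}
The querier performs $\lfloor K/r\rfloor$ rounds. The first is at the
RC, and each later one is at a neighbor of the preceding respondent.
This neighbor may depend on the answers, but is uniformly random after a
round in which all answers are ``yes''.
\end{definition}

In both classes the estimate $\hat v$ is any function of the snapshot,
the answers and an independent random \emph{seed}, which also supplies
the querier's random choices. We let uninfected nodes answer like other
non-source nodes. This convention has no effect as $N\to\infty$, by
Lemma~\ref{lem:tail} below.

Let $K_{na}(\delta,r)$ and $K_{ad}(\delta,r)$ be the least $K$, possibly
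infinite, for which the respective class contains a scheme with
$\limsup_{N\to\infty}\prob{\hat v\ne v_1}\le\delta$. Let
$K_{na}(\delta)$ and $K_{ad}(\delta)$ be their minima over $r$.

\section{Main Results}

Logarithms are natural, and implied constants may depend on $d,p,q$. Put
\begin{gather*}
\mu=\frac{d-1}{d-2}\log2,\qquad
\ell=\min\Big\{k\ge1:\frac{\mu^k}{k!}\le\delta\Big\},\\
\gamma=\frac12\Big(\min\Big\{2p-1,\ \frac{p(dq-1)}{d-1}\Big\}\Big)^2>0.
\end{gather*}
Up to an additive constant, $\ell$ will be the distance from the RC that
a querier must reach. Since $\log(k!/\mu^k)=k\log k+O(k)$, as
$\delta\to0$ we have
\begin{equation}\label{eq:ell}
\ell\sim L/\log L,\qquad (d-1)^\ell=\delta^{-o(1)}.
\end{equation}
We may therefore fix $\delta_0=\delta_0(d)$ such that every
$\delta\le\delta_0$ satisfies
\begin{equation}\label{eq:small}
\begin{gathered}
1+\max\{88\mu^3,2d\mu\}\le\ell\le L-1,\\
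6d(d-1)^{\ell+1}\le1/\delta.
\end{gathered}
\end{equation}
Our theorems are numbered like their counterparts in \cite{CY}. For
Theorems 1--4 we compare with the orders of growth announced in the
introduction of \cite{CY}. We make no claim about the particular
algorithms and numerical constants used there.

\subsection{NA-Querying: Necessary and Sufficient Budgets}

\noindent{\bf\em (1) Necessary budget.}
A batch must reach far enough from the RC. If identity answers are
noisy, it must also repeat each query often enough.

\begin{theorem}\label{thm:nalow}
Let $\delta\le\delta_0$. For every $r$,
\[K_{na}(\delta,r)\ge r(d-1)^{\ell-5}.\]
If $(1-p)^{2r}>2\delta$, then $K_{na}(\delta,r)=\infty$.
\end{theorem}

\smallskip
\noindent{\bf\em (2) Sufficient budget.}
Call a round \emph{positive} if more than half of its answers are
``yes''. The scheme {\bf BALL}$(r)$ outputs any respondent whose round
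is positive, or the RC if there is none.

\begin{theorem}\label{thm:naup}
Let $\delta\le\delta_0$. If $p=1$ or $r\ge2L/\gamma$, then
{\bf BALL}$(r)$ gives
\[K_{na}(\delta,r)\le3r(d-1)^{\ell+1}.\]
\end{theorem}

Thus $K_{na}(\delta)=\delta^{-o(1)}$. This improves the sufficient
budget $O(\delta^{-1}/\log L)$ of \cite{CY} and refutes the necessary
budget $\Omega(\delta^{-1/2}/\log L)$. The discrepancy can be seen at
the end of the proof of \cite[Thm.~1]{CY}, where an error bound of the
form $\exp(-c\log K\log\log K)$ is equated with $\delta$. For constant
$c$, the solution has $\log K=\Theta(L/\log L)$, so $K$ is smaller than
every positive power of $1/\delta$.

\subsection{AD-Querying: Necessary and Sufficient Budgets}

\noindent{\bf\em (1) Necessary budget.}
Let $\beta=1-p$ if $p<1$, and let $\beta=(1-q)/(d-1)$ if $p=1$.

\begin{theorem}\label{thm:adlow}
Let $\delta\le\delta_0$. For every $r$, we have
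$K_{ad}(\delta,r)\ge r(\ell-3)$. Unless $p=q=1$, we also have
\[K_{ad}(\delta)\ge\frac{L-\log2}{\log(2/\beta)}.\]
\end{theorem}

\smallskip
\noindent{\bf\em (2) Sufficient budget.}
The scheme {\bf WALK}$(r)$ starts at the RC. After each round it moves
to the neighbor named most often in that round, breaking ties uniformly
at random. It outputs a node with the most positive rounds. If all
answers in a round are ``yes'', then all neighbors tie, so the scheme
conforms to Definition~\ref{def:ad}.

\begin{theorem}\label{thm:adup}
Let $\delta\le\delta_0$. Then {\bf WALK}$(r)$ gives
\begin{enumerate}
\item[(a)] $K_{ad}(\delta,r)\le r(\ell+2)$ if $p=q=1$ or
$r\ge2L/\gamma$;
\item[(b)] $K_{ad}(\delta,r)\le r\lceil2L\rceil$ if
$r\ge(14+\log d)/\gamma$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:adlow} implies the necessary budget
$\Omega(L^{\alpha/2}/\log L)$ of \cite{CY}. Theorem~\ref{thm:adup}
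implies the sufficient budget $O(L^\alpha/\log L)$ when $p<1$ or
$p=q=1$. When $p=1$ and $q<1$, the order $L/\log L$ in
\cite[Thm.~4]{CY} and \cite[Thm.~2]{Choi17} is too small, by
Theorem~\ref{thm:adlow}.

\subsection{Adaptivity Gap: Lower and Upper Bounds}

The two classes may share a repetition count, as in the statement of
\cite[Thm.~5]{CY}, or each may use its best one. We treat both cases.

\begin{definition}[Adaptivity gap]
\[\AG_r(\delta)=\frac{K_{na}(\delta,r)}{K_{ad}(\delta,r)},\qquad
\AG(\delta)=\frac{K_{na}(\delta)}{K_{ad}(\delta)}.\]
\end{definition}

\begin{theorem}\label{thm:gap}
For $\delta\le\delta_0$ and $r\ge2L/\gamma$,
\begin{equation}\label{eq:gap}
\frac{(d-1)^{\ell-5}}{\ell+2}\le\AG_r(\delta)\le
\frac{3(d-1)^{\ell+1}}{\ell-3}.
\end{equation}
With $r$ optimized, the following hold up to constant factors as
$\delta\to0$.
\begin{center}
\renewcommand{\arraystretch}{1.25}\small
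\begin{tabular}{l|ccc}
 & $K_{na}(\delta)$ & $K_{ad}(\delta)$ & $\AG(\delta)$\\ \hline
$p<1$ & $L(d-1)^\ell$ & $L$ & $(d-1)^\ell$\\
$p=1,\ q<1$ & $(d-1)^\ell$ & $L$ & $(d-1)^\ell/L$\\
$p=q=1$ & $(d-1)^\ell$ & $\ell$ & $(d-1)^\ell/\ell$
\end{tabular}
\end{center}
In all these cases the gap equals
\[\exp\Big((\log(d-1)+o(1))\frac{L}{\log L}\Big).\]
\end{theorem}

Adaptivity thus saves more than any power of $L$ and less than any
positive power of $1/\delta$. The next corollary settles both readings
of \eqref{eq:CY}.

\begin{corollary}\label{cor:CY}
There is a constant $U_2=U_2(d,p,q)$ for which the following hold.
\begin{enumerate}
\item[(i)] For every $0<\delta<1$ there is an $r$ such that
$\AG_r(\delta)$ satisfies both inequalities of \eqref{eq:CY}, with
$U_1=1/r$.
\item[(ii)] $\AG(\delta)$ satisfies the right-hand inequality for every
$0<\delta<1$.
\item[(iii)] Fix any $U_1>0$. For all sufficiently small $\delta$, the
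left-hand inequality fails for $\AG(\delta)$, and for $\AG_r(\delta)$
whenever $r\ge2L/\gamma$. If $p=1$, it fails for every $r$.
\end{enumerate}
\end{corollary}

Part (i) is \cite[Thm.~5]{CY} as quantified. Its lower bound says
nothing about growth, since $r$ may be very large. Holding $r$ fixed
does not rescue the growth statement. For $p=1$ part (iii) applies, and
for $p<1$ Theorem~\ref{thm:nalow} makes $K_{na}(\delta,r)$ infinite for
small $\delta$.

\section{Proofs}

We use two textbook results.

\emph{P\'olya's theorem} \cite{Durrett}. An urn starts with $x$ marked
and $y$ unmarked balls, and each drawn ball is returned with $s$ copies.
Then the fraction of marked draws converges almost surely to a
$\mathrm{Beta}(x/s,y/s)$ variable.

\emph{Hoeffding's inequality} \cite{Hoeffding}. A sum of $r$ independent
variables, each lying in an interval of length $w$, falls below its mean
by $rt$ or more with probability at most $e^{-2rt^2/w^2}$, for $t>0$.

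Parts (i) and (ii) of Corollary~\ref{cor:CY} need only the upper bound
in Lemma~\ref{lem:tail} and Theorems~\ref{thm:naup}
and~\ref{thm:adup}(a). The other arguments supply the matching bounds.

\subsection{Proof of Theorem~\ref{thm:nalow}}

We first estimate how far the source is from the RC.

\begin{lemma}\label{lem:tail}
For $k\ge1$, the limit $\tau(k)=\lim_{N\to\infty}\prob{D>k}$ exists, and
\[\frac{\mu^k}{44\,(k+2)!}\le\tau(k)\le\frac{d\,\mu^k}{k!}.\]
Moreover, a ball of any fixed radius around the RC is fully infected
with probability tending to one.
\end{lemma}

\begin{IEEEproof}
Root $G$ at $v_1$, and let $n_u$ count the infected nodes in the subtree
of $u$. Give every node an independent urn with one ball per child, in
which a drawn ball is returned with $d-2$ copies. Send each new
infection down from $v_1$, drawing once at every infected node it meets,
until it reaches an uninfected node. A child $u$ has $1+(d-2)n_u$ balls
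in its parent's urn. Once $u$ is infected, this is also the total in its
own urn. The probabilities along a route therefore telescope, and all
possible destinations are equally likely. So the urns generate the
diffusion.

Let $a=1/(d-2)\le1$, and fix $u$ at depth $k+1$. Apply P\'olya's theorem
to the urns above $u$, starting at $v_1$. Each limit is positive, so the
next urn is used infinitely often. Almost surely,
\[n_u/N\to B_0B_1\cdots B_k,\]
where the factors are independent, $B_0\sim\mathrm{Beta}(a,1+a)$, and
$B_i\sim\mathrm{Beta}(a,1)$ for $i\ge1$. For $i\ge1$ the variable
$-\log B_i$ is exponential with rate $a$. Thus
$S=-\log(B_1\cdots B_k)$ has density $a^ks^{k-1}e^{-as}/(k-1)!$, and
\begin{equation}\label{eq:gamma}
\frac{(at)^k}{2\,k!}\le\prob{S\le t}\le\frac{(at)^k}{k!}
\qquad(0\le t\le\log2).
\end{equation}

By \eqref{eq:centroid}, the RC lies in the subtree of $u$ if $n_u>N/2$,
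and only if $n_u\ge N/2$. The $d(d-1)^k$ subtrees at this depth are
disjoint, and the limit law has no atoms. Hence
\[\tau(k)=d(d-1)^k\,\prob{B_0e^{-S}>1/2}.\]
The event on the right forces $S\le\log2$, so \eqref{eq:gamma} gives the
upper bound.

Conversely, the event occurs if $B_0>1-\frac1{2k+2}$ and
$S\le\frac{k}{k+1}\log2$, because $1-x/2\ge2^{-x}$ on $[0,1]$. The
density of $B_0$ is $y^{a-1}(1-y)^a$ divided by a constant that is at
most $1/a$, so it is at least $a(1-y)$. The first condition therefore
has probability at least $a/(8(k+1)^2)$. By \eqref{eq:gamma}, the second
has probability at least $(a\log2)^k/(2e\,k!)$. Multiplying, and using
$da\ge1$ and $16e<44$, gives the lower bound.

Finally, every fixed ball around $v_1$ is eventually infected, and
$\tau(k)\to0$. This proves the last assertion.
\end{IEEEproof}

By definition, $\mu^\ell/\ell!\le\delta<\mu^{\ell-1}/(\ell-1)!$. For
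$\delta\le\delta_0$, the lemma and \eqref{eq:small} give
\begin{align}
\tau(\ell+1)&\le\frac{d\mu}{\ell+1}\,\delta\le\frac\delta2,
\label{eq:near}\\
\tau(\ell-4)&>\frac{\ell-1}{44\mu^3}\,\delta\ge2\delta.
\label{eq:far}
\end{align}

Let $A_m$ be the unordered set of the first $m$ infected nodes. The
necessary budgets all follow from the next observation.

\begin{lemma}[Re-rooting]\label{lem:reroot}
Let $m\le N$. Given $G_N$ and $A_m$, each $v\in A_m$ is the source with
probability at least $2^{1-m}$.
\end{lemma}

\begin{IEEEproof}
All admissible orderings of $A_m$ have the same continuations to $G_N$,
so by \eqref{eq:uniform} they are equally likely. Take one of them. The
path from its first node to $v$ appears in it in path order. Move this
path to the front and reverse it, keeping the other nodes in their
relative order. The result starts at $v$. It is admissible, since every
other node is still preceded by a neighbor.

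The original ordering is determined by the result and the set of
positions that the path occupied. This set contains position $1$, so the
map is at most $2^{m-1}$-to-one. Hence at least a fraction $2^{1-m}$ of
the admissible orderings start at $v$.
\end{IEEEproof}

In particular, the two nodes of $A_2$ are equally likely to be the
source. They are adjacent, so every other node has the same parent in
both cases. Answers from outside $A_2$ therefore leave the two cases
equally likely.

\begin{lemma}\label{lem:local}
Let $\delta\le\delta_0$, and let $W$ be the ball of radius $\ell-5$
around the RC. Suppose that a scheme queries only nodes of $W$ whenever
$W$ is fully infected. Then
$\liminf_{N\to\infty}\prob{\hat v\ne v_1}>\delta$.
\end{lemma}

\begin{IEEEproof}
Condition on $G_N$, $A_2$ and the seed. If $W$ is fully infected and
disjoint from $A_2$, then all answers come from outside $A_2$, and the
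scheme errs with conditional probability at least $1/2$. The two sets
are disjoint when $D>\ell-4$. So the error probability is at least
$\frac12\prob{D>\ell-4}-o(1)$, and \eqref{eq:far} applies.
\end{IEEEproof}

The ball $W$ has at least $(d-1)^{\ell-5}$ nodes. Thus
Lemma~\ref{lem:local} excludes every NA scheme with
$\lfloor K/r\rfloor\le(d-1)^{\ell-5}$, which proves the first claim of
Theorem~\ref{thm:nalow}.

For the second claim, condition on $G_N$, $A_2$, the seed and all
answers from outside $A_2$. At most $2r$ queries go to $A_2$. Consider
the output when they are all answered ``yes'', and choose $v\in A_2$
different from it. The node $v$ is the source with probability $1/2$.
Each of these answers is then ``yes'' with probability at least $1-p$.
So the error probability is at least $\frac12(1-p)^{2r}$, whatever $K$
is. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:naup}}

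Call a round at the source \emph{good} if it is positive. Call a round
at another node \emph{good} if it is not positive and the parent is
named strictly more often than each other neighbor. All remaining rounds
are \emph{bad}.

\begin{lemma}\label{lem:vote}
Given the diffusion and all earlier rounds and moves, a round is bad
with probability at most $de^{-\gamma r}$.
\end{lemma}

\begin{IEEEproof}
By Hoeffding's inequality, the probability that at most half of the
identity answers are truthful is at most $e^{-r(2p-1)^2/2}$. At a
non-source node, fix one of the $d-1$ neighbors other than the parent.
The parent's lead over it is a sum of $r$ independent variables in
$[-1,1]$, each with mean $\theta=p(dq-1)/(d-1)$. The lead is therefore
nonpositive with probability at most $e^{-r\theta^2/2}$. Add these $d$
bounds.
\end{IEEEproof}

Run {\bf BALL}$(r)$ with $M=3(d-1)^{\ell+1}$ respondents. A ball of
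radius $k$ has at most $\frac d{d-2}(d-1)^k\le3(d-1)^k$ nodes, so the
source is a respondent if $D\le\ell+1$. In that case the output is
correct if $p=1$ or if all rounds are good. For $r\ge2L/\gamma$, a bad
round occurs with probability at most $Md\delta^2\le\delta/2$, by
\eqref{eq:small}. Adding \eqref{eq:near} proves
Theorem~\ref{thm:naup}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:adlow}}

An AD scheme with at most $\ell-4$ rounds stays within distance $\ell-5$
of the RC. Lemma~\ref{lem:local} gives the first claim.

For the second claim, let $m=K+2\le N$, and condition on $G_N$, $A_m$
and the seed. Prescribe one answer for each node: ``yes'' if $p<1$, and
``no'' followed by a fixed neighbor if $p=1$. A non-source node gives
its prescribed answer with probability at least $\beta$.

Run the scheme on the prescribed answers. It queries at most $K$ nodes
and outputs one, so some $v\in A_m$ is neither queried nor output. By
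Lemma~\ref{lem:reroot}, $v$ is the source with probability at least
$2^{-K-1}$. If it is, the real run coincides with the prescribed run
with probability at least $\beta^K$, and the scheme then errs. Hence
$\delta\ge\frac12(\beta/2)^K$, which proves Theorem~\ref{thm:adlow}.
This argument also applies to schemes that may query any node at any
time. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:adup}}

Run {\bf WALK}$(r)$ for $n$ rounds, including a move after the last one.
Let $b$ count the bad rounds, and let $g$ count the good rounds at the
source. Each of the other $n-g-b$ rounds moves the walk one step closer
to the source. The final distance is nonnegative, so
\[0\le D-(n-g-b)+(g+b).\]
Thus $n>D+4b$ implies $g>b$. The source has at least $g$ positive rounds
and every other node has at most $b$. Therefore
\begin{equation}\label{eq:walk}
n>D+4b\quad\Longrightarrow\quad\hat v=v_1.
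\end{equation}
By \eqref{eq:near}, the event $D>\ell+1$ contributes at most $\delta/2$
to the limiting error. Suppose that $D\le\ell+1$.

(a) Take $n=\ell+2$. By \eqref{eq:walk}, it suffices that $b=0$. This is
certain if $p=q=1$. For $r\ge2L/\gamma$, it fails with probability at
most $nd\delta^2\le\delta/2$, by Lemma~\ref{lem:vote} and
\eqref{eq:small}.

(b) Take $n=\lceil2L\rceil$, so that $D\le n/2$ by \eqref{eq:small}. By
\eqref{eq:walk}, it suffices that $b<n/8$. Each round is bad with
conditional probability at most $e^{-14}$. A union bound over the sets
of $\lceil n/8\rceil$ rounds gives
\[\prob{b\ge n/8}\le2^ne^{-14n/8}\le e^{-n}\le\delta^2\le\delta/2.\]
This proves Theorem~\ref{thm:adup}. \hfill$\blacksquare$

\subsection{Proofs of Theorem~\ref{thm:gap} and Corollary~\ref{cor:CY}}

Dividing the bounds of Theorems~\ref{thm:nalow} and~\ref{thm:naup} by
those of Theorems~\ref{thm:adup}(a) and~\ref{thm:adlow}, respectively,
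gives \eqref{eq:gap}.

The lower bounds on the budgets in the table are
Theorems~\ref{thm:nalow} and~\ref{thm:adlow}. Note that for $p<1$ a
finite NA budget requires $(1-p)^{2r}\le2\delta$, and so $r=\Omega(L)$.
For the NA upper bounds, take $r=1$ if $p=1$ and
$r=\lceil2L/\gamma\rceil$ otherwise. For the AD upper bounds, take $r=1$
if $p=q=1$ and $r=\lceil(14+\log d)/\gamma\rceil$ otherwise. The last
assertion of Theorem~\ref{thm:gap} follows from \eqref{eq:ell}.

For the corollary, let $L'$ and $\ell'$ be the values of $L$ and $\ell$
at $\min\{\delta,\delta_0\}$. Budgets are nonincreasing in $\delta$ and
are at least $r$. So for every $r\ge2L'/\gamma$,
Theorems~\ref{thm:naup} and~\ref{thm:adup}(a) give
\begin{gather*}
\frac1{\ell'+2}\le\AG_r(\delta)\le3(d-1)^{\ell'+1},\\
\AG(\delta)\le K_{na}(\delta)\le
3\lceil2L'/\gamma\rceil(d-1)^{\ell'+1}.
\end{gather*}
Both upper bounds are constant for $\delta\ge\delta_0$, monotone in
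$\delta$, and $\delta^{-o(1)}$ as $\delta\to0$. The function
$\delta^{-1}L^{-\alpha/2}=e^L/L^{\alpha/2}$ is at least $1$ everywhere,
and is $\delta^{-1+o(1)}$ as $\delta\to0$. Hence one constant $U_2$
serves for all $\delta$ in (i) and (ii). The lower bound $1/(\ell'+2)$
does not depend on $r$, so the left-hand inequality holds with $U_1=1/r$
once $r$ is large enough. This proves (i) and (ii).

For fixed $U_1>0$, the left side of \eqref{eq:CY} is
$\delta^{-1/2+o(1)}$, which eventually exceeds both upper bounds above.
If $p=1$, Theorem~\ref{thm:naup} gives the upper bound on
$\AG_r(\delta)$ for every $r$. This proves (iii).
\hfill$\blacksquare$

\section{Conclusion}

To find the source with probability $1-\delta$, a querier must reach
distance $\ell+O(1)$ from the rumor center, where $\ell\sim L/\log L$. A
non-adaptive scheme pays for a ball of this radius, whereas an adaptive
scheme pays for a path and for error correction. This comparison proves
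the upper bound of Choi and Yi, corrects their lower bound, and
determines the adaptivity gap up to constant factors.

The value of the gap depends on the hop-distance rule in the class
$\mathcal{NA}(r,K)$. If candidates are ranked by rumor centrality
instead, $\exp(O(\sqrt L))$ of them contain the source with probability
$1-\delta$ \cite[Thm.~1.2]{ABFKLT}, and the gap is smaller still.

\end{document}
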